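\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\HH{{\mathcal H}}
\def\V{{\mathcal V}}
\def\PP{{\mathbb P}}
\def\xh{\widehat{x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Graded Meshes Restore Regularization by Discretization\\
for Three Classes of Severely Ill-Posed Equations on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natterer's theory of regularization by discretization, which underlies the error analysis
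of the Arnoldi--Tikhonov method by Ramlau and Reichel, applies to operators that smooth by
a finite order. This paper extends the theory to three classes of infinitely smoothing
operators on a bounded interval. The classes are defined by norm equivalences. They contain
truncated Laplace transforms and convolution with the Poisson and Gaussian kernels. For each
class and each spline order, we give explicit graded meshes on which the least-squares method
is quasi-optimal for every solution and all $n$ singular values of the matrix are within a
constant factor of those of the operator. Meshes that lack the limiting distribution of these
meshes give exponential divergence for some smooth solution, even with exact data. For
solutions whose Sobolev smoothness does not exceed the spline order, the optimal rate at
noise level $\delta$ is attained with $O(\log(1/\delta))$ unknowns. This holds without further
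regularization, and also for the Arnoldi--Tikhonov method when the Arnoldi approximation error
is at most a positive power of $\delta$. Analogous error bounds are proved for the Galerkin
discretization of Baart's equation.
\end{abstract}

\section{Introduction}
Let $\Omega$ be a bounded interval, and let $A$ be a compact injective operator from
$\X=L_2(\Omega)$ into a Hilbert space $\Y$. The task is to approximate the solution $\xh$ of
\begin{equation}\label{eq}
Ax=y
\end{equation}
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. A computation usually begins by restricting
$x$ to an $n$-dimensional space $\X_n$ of box functions or splines. One can then continue in two
ways:
\begin{enumerate}
\item[(i)] {\it Regularize by discretization:} The discrete problem is solved as it stands, and
$n$ is the regularization parameter.
\item[(ii)] {\it Regularize after discretization:} A second method, such as Tikhonov
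regularization in a Krylov subspace, is applied to the discrete problem.
\end{enumerate}
Natterer \cite{Na} justified (i) for quasi-uniform meshes under the condition
\begin{equation}\label{natt}
\|Ax\|\sim\|x\|_{H^{-l}}\qquad\text{for some finite } l>0.
\end{equation}
Ramlau and Reichel \cite{RR} combined his bounds with those of Neubauer \cite{Ne} to analyze (ii)
for the Arnoldi--Tikhonov method. They point out that $l$ has to be finite, and that their last
example, an equation due to Baart \cite{Ba}, violates this requirement although the computations
succeed. The requirement also excludes Laplace inversion, downward continuation and Gaussian
deblurring.

The obstacle is easy to describe. Let $P_n$ be the orthogonal projector onto $\X_n$. Natterer's
argument balances $\|A(I-P_n)\|$ against the smallest singular value of the discretized operator.
For the problems just named and splines of fixed order, the first quantity decays at most
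algebraically on any mesh, while the second decays at least exponentially. Without such a balance
the least-squares method may diverge \cite{Se}; see Kindermann \cite{Ki} for abstract convergence
criteria. The choice of $n$ for severely ill-posed problems is studied in \cite{BP}, and \cite{MS}
develops a theory for general decay rates in which suitable approximation and inverse inequalities
are assumed. We do not know of earlier work that proves stability of spline least squares for
these problems. Analyses of (ii) that treat $\|A(I-P_n)\|$ as a perturbation of the operator, see,
e.g., \cite{MP,PV}, call for an $n$ that grows like a power of $1/\delta$.

This paper shows that, for three classes of infinitely smoothing operators, the obstacle is removed
by the choice of the mesh. The knots are zeros of a derivative of a Legendre polynomial, transplanted
by an explicit map. On these meshes the least-squares method converges for every $\xh\in\X$ and
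amplifies noise no more than the truncated singular value decomposition does, up to a constant
(Theorem \ref{main}). The limiting distribution of the knots is forced (Theorem \ref{conv}). For
Sobolev smoothness up to the spline order, we obtain optimal rates for (i) and (ii) with
$O(\log(1/\delta))$ unknowns (Theorem \ref{rates}). The bound for (ii) is uniform in $n$. It does not
use the uniform discrete source condition that is assumed in \cite{RR}.

Several ingredients come from other areas. The first step of Lemma \ref{lob} follows the proof by
Bernardi and Maday \cite{BM} of the Sobolev stability of Gauss--Lobatto interpolation. Conformally
transplanted Gauss nodes were used for quadrature by Hale and Trefethen \cite{HT}. Proposition
\ref{avg} uses Jacobi's observation that a least-squares solution is an average of solutions of
square subsystems; see \cite{BT}. The divergence in Theorem \ref{conv} is a Runge phenomenon. Related
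potential-theoretic results on interpolation can be found in \cite{PD,PTK}.

Section \ref{sec2} defines the operators and meshes and states the two main theorems, which are
proved in Sections \ref{sec3} and \ref{sec4}. Section \ref{sec5} derives convergence rates, Section
\ref{sec6} treats Baart's equation, and Section \ref{sec7} discusses extensions and limitations.

\section{Discretization of the operator equation}\label{sec2}
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend
on $A$ and on the spline order, but not on $n$, $\delta$ or $\xh$. We write $a\sim b$ if
$ca\le b\le Ca$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, the orthonormal
Legendre polynomials are $L_0,L_1,\ldots$, and $\PP_n$ is the space of polynomials of degree
\emph{less than} $n$. Scalars are real unless stated otherwise.

Let $w\in C^\infty(\overline\Omega)$ be positive, and let $\phi$ be an increasing $C^\infty$
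diffeomorphism of $\overline\Omega$ onto $I=[-r,r]$. In place of \eqref{natt}, we assume that one of
the following holds for all $x\in\X$:
\begin{align}
\|Ax\|^2&\sim\sum_{i\ge0}(i+1)^{2\beta}\langle x,w\phi^i\rangle^2,
&&r<1,\quad\beta\in{\mathbb R},\tag{A}\label{A}\\
\|Ax\|^2&\sim\sum_{i\ge0}\frac{b^i}{i!}\,\langle x,w\phi^i\rangle^2,
&&r=1,\quad b>0,\tag{B}\label{B}\\
\|Ax\|^2&\sim\int_J\langle x,we^{s\phi}\rangle^2\,ds,
&&r=1,\quad J\text{ a bounded interval}.\tag{C}\label{C}
\end{align}
Each condition makes $A$ compact and injective. Whereas \eqref{natt} says that the range of $A^*$ is
a Sobolev space, these conditions identify it with a space of analytic functions. Lemmas \ref{lemA}
and \ref{lemBC} will show that
\begin{equation}\label{sv}
\sigma_n\sim n^\beta\rho^{-n}\ \text{ under \eqref{A}},\qquad
\log(1/\sigma_n)=\gamma n\log n+O(n)\ \text{ under \eqref{B} or \eqref{C}}.
\end{equation}
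Here $\rho>1$ is defined in \eqref{psi}, $\gamma=1/2$ for \eqref{B}, and $\gamma=1$ for \eqref{C}.

\begin{example}
Let $A:L_2(t_-,t_+)\to L_2(0,\infty)$ be the Laplace transform, where $0<t_-<t_+$. With
$t_*=\sqrt{t_-t_+}$, $\phi(t)=(t-t_*)/(t+t_*)$ and $w(t)=\sqrt{2t_*}/(t+t_*)$, the kernel of $A^*A$ is
\[
\frac1{t+t'}=\frac{w(t)w(t')}{1-\phi(t)\phi(t')}.
\]
Thus \eqref{A} holds with $\beta=0$. \hfill$\Box$
\end{example}

\begin{example}
Let $\Omega=(-1,1)$ and $Ax=\kappa*x\in L_2({\mathbb R})$, where
\[
|\widehat\kappa(\xi)|\sim(1+|\xi|)^\beta e^{-d|\xi|},\qquad d>0,\quad\beta>-1/2.
\]
The Poisson kernel is of this kind. Put $a=\pi/(4d)$. The Fourier transform of
$w(t)=\sech^{2\beta+1}(at)$ is a multiple of
$|\Gamma(\beta+\frac12+\frac{{\rm i}\xi}{2a})|^2\sim|\widehat\kappa(\xi)|^2$. With $\phi(t)=\tanh(at)$, we
have
\[
w(t-t')=w(t)w(t')\bigl(1-\phi(t)\phi(t')\bigr)^{-2\beta-1},
\]
and the binomial series gives \eqref{A}. \hfill$\Box$
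\end{example}

\begin{example}
If instead $|\widehat\kappa(\xi)|\sim e^{-d\xi^2}$, as for the backward heat equation, then $\|Ax\|^2$
is equivalent to the quadratic form with kernel $e^{-(t-t')^2/(8d)}$. This is \eqref{B} with
$\phi(t)=t$, $w(t)=e^{-t^2/(8d)}$ and $b=1/(4d)$. Gaussian blur and the Laplace transform satisfy
\eqref{C} when the data are observed on a bounded interval. \hfill$\Box$
\end{example}

Fix $m\ge1$. For $n\ge m$, let $\X_n$ be the space of splines of order $m$, i.e., of degree $m-1$,
with $n-m$ simple knots $t_j=t_{j,n}$ in $\Omega$. Its dimension is $n$, and $m=1$ gives box
functions. As in \cite{Na,RR}, let $Q_n$ be the orthogonal projector onto $\Y_n=A\X_n$, and put
\begin{equation}\label{disc}
A_n=Q_nA|_{\X_n},\qquad y_n^\delta=Q_ny^\delta,\qquad x_n^\delta=A_n^{-1}y_n^\delta,\qquad
R_n=A_n^{-1}Q_nA.
\end{equation}
Then $x_n^\delta$ minimizes $\|Ax-y^\delta\|$ over $\X_n$, and $R_n$ is a projector onto $\X_n$.
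Orthonormal bases turn $A_n$ into an $n\times n$ matrix.

The meshes are defined through a diffeomorphism $u:\overline\Omega\to[-1,1]$. Under \eqref{B} or
\eqref{C}, let $u=\phi$. Under \eqref{A}, let $u=\psi^{-1}\circ\phi$, where
\begin{equation}\label{psi}
\psi(v)=r\,{\rm sn}\Bigl(\frac{2{\sf K}}{\pi}\arcsin v\Bigr),\qquad
\rho=\exp\Bigl(\frac{\pi{\sf K}'}{4{\sf K}}\Bigr).
\end{equation}
The elliptic function sn and the complete elliptic integrals ${\sf K},{\sf K}'$ belong to the modulus
$r^2$. This is Schwarz's conformal map of the ellipse with foci $\pm1$ and semiaxis sum $\rho$ onto the
unit disk. It takes $[-1,1]$ onto $I$.

\begin{theorem}\label{main}
Let $A$ satisfy \eqref{A}, \eqref{B} or \eqref{C}, and choose the knots so that
\begin{equation}\label{mesh}
u(t_1),\ldots,u(t_{n-m})\ \text{ are the zeros of the $m$th derivative of } L_n.
\end{equation}
Then $\sup_n\|R_n\|<\infty$. For all $n\ge m$ and $\xh\in\X$,
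\begin{gather}
c\,\sigma_j\le\sigma_j(A_n)\le\sigma_j,\qquad 1\le j\le n,\label{svs}\\
\|\xh-x_n^\delta\|\le C\bigl(\dist(\xh,\X_n)+\delta/\sigma_n\bigr).\label{err}
\end{gather}
\end{theorem}

The mesh \eqref{mesh} has width $O(1/n)$. Hence $x_n^\delta\to\xh$ whenever $n\to\infty$ and
$\delta/\sigma_n\to0$. The cells near the endpoints have length of order $n^{-2}$. The next theorem
shows that grading cannot be avoided.

\begin{theorem}\label{conv}
Let $A$ satisfy \eqref{A}, \eqref{B} or \eqref{C}, and let the knots be arbitrary. Suppose that the
normalized counting measures of the points $u(t_{j,n})$ do not converge weakly to the arcsine measure
$dv/(\pi\sqrt{1-v^2})$ as $n\to\infty$. Then there is an $\xh\in C^\infty(\overline\Omega)$ with
\[
\limsup_{n\to\infty}\|R_n\xh\|^{1/n}>1.
\]
\end{theorem}

\section{Stability on the graded meshes}\label{sec3}
Equip $\HH={\mathcal R}(A^*)$ with the norm
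\[
\|f\|_\HH=\sup_{x\ne0}\frac{\langle x,f\rangle}{\|Ax\|}=\min\{\|g\|:A^*g=f\}.
\]
The supremum is finite exactly for $f\in\HH$. It changes by at most a constant factor when $\|Ax\|$ is
replaced by an equivalent norm. Therefore $\HH$ consists of the functions $f=w\,(F\circ\phi)$ with
$\|F\|_*<\infty$, and $\|f\|_\HH\sim\|F\|_*$, where
\[
\|F\|_*^2=\sum_i(i+1)^{-2\beta}F_i^2,\qquad \|F\|_*^2=\sum_i i!\,b^{-i}F_i^2,\qquad
\|F\|_*=\|q\|_{L_2(J)}
\]
under \eqref{A}, \eqref{B} and \eqref{C}, respectively. In the first two cases $F(z)=\sum_iF_iz^i$, and
in the third $F(z)=\int_Je^{sz}q(s)\,ds$.

We will use Natterer's argument with an oblique projector in place of $P_n$. Let $\V\subset\X$ have
dimension $n$. The inequality
\begin{equation}\label{S}
\|v\|\le C\|P_nv\|,\qquad v\in\V,
\end{equation}
holds if and only if the projector $S$ onto $\X_n$ along $\V^\perp$ exists and has norm at most $C$.
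Indeed, $S^*=(P_n|_\V)^{-1}P_n$.

\begin{proposition}\label{abs}
Let $\V_1\subset\V_2\subset\cdots\subset\HH$ satisfy $\dim\V_j=j$ and
\begin{equation}\label{JB}
\sigma_j\|v\|_\HH\le C\|v\|\quad(v\in\V_j),\qquad
\dist(f,\V_j)\le C\sigma_j\|f\|_\HH\quad(f\in\HH)
\end{equation}
for all $j$. If \eqref{S} holds for $\V=\V_n$ and all large $n$, then the conclusions of Theorem
\ref{main} hold.
\end{proposition}

\begin{proof}
Since $A$ is injective, finitely many values of $n$ can be absorbed into the constants. Let $j\le n$,
$v\in\V_j$ and $z=P_nv$. Then
\[
\|z\|^2=\langle z,v\rangle\le\|Az\|\,\|v\|_\HH\le C\sigma_j^{-1}\|Az\|\,\|z\|.
\]
The space $P_n\V_j$ has dimension $j$, so the minimax principle gives \eqref{svs}.

For $x\in\X$, the function $e=x-Sx$ is orthogonal to $\V_n$. Hence
$\|Ae\|=\sup_{\|g\|\le1}\langle e,A^*g\rangle\le C\sigma_n\|e\|$. By \eqref{svs},
$\|R_ne\|\le C\|e\|$. Since $R_nx=Sx+R_ne$, the projectors $R_n$ are uniformly bounded. Finally,
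\eqref{err} follows from $\|\xh-R_n\xh\|\le(1+\|R_n\|)\dist(\xh,\X_n)$ and
$\|R_n\xh-x_n^\delta\|\le\delta/\sigma_n(A_n)$.
\end{proof}

For the rest of this section the knots are given by \eqref{mesh}.

\begin{lemma}\label{lob}
For every $M\ge1$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$ and $\omega$ is a
real or complex function on $\Omega$ with $M^{-1}\le|\omega|\le M$ and $|\omega'|\le M$, then \eqref{S}
holds for $\V=\{\omega\,(p\circ u):p\in\PP_n\}$.
\end{lemma}

\begin{proof}
Write the zeros of $L_n^{(m)}$ as $\xi_j=\cos\theta_j$, where
$0=\theta_0<\theta_1<\dots<\theta_{n-m+1}=\pi$. They are the nodes of the Gauss rule for the weight
$(1-v^2)^m$. Denote its weights by $\lambda_j$. We use the classical estimates \cite{Nv,Sz}
\begin{equation}\label{gauss}
\theta_{j+1}-\theta_j\sim n^{-1}\quad(0\le j\le n-m),\qquad
\lambda_j\sim n^{-1}\sin^{2m+1}\theta_j\quad(1\le j\le n-m).
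\end{equation}

{\it Step 1: the reference interval.} Let $\widetilde P$ be the orthogonal projector of $L_2(-1,1)$ onto
the splines of order $m$ with knots $\xi_j$. We show that
\begin{equation}\label{ref}
\|p\|\le C\|\widetilde Pp\|,\qquad p\in\PP_n.
\end{equation}
Let $\widetilde Px=0$. Then $x=\sum_{i\ge m}x_iL_i$, and the $m$-fold integral of $x$ from $-1$ vanishes
at every $\xi_j$. Write this integral as $F+G$, where $F$ comes from the terms with $i<n$ and $G$ from
the others.

By Rodrigues' formula, the $k$-fold integral of $L_i$ for $k\le i$ is
$(-1)^k\frac{(i-k)!}{(i+k)!}(1-v^2)^kL_i^{(k)}$. For fixed $k$, these functions are orthogonal for the
weight $(1-v^2)^{-k}$, with squared norms $\frac{(i-k)!}{(i+k)!}$. The cases $k=m$ and $k=m-1$ give
\begin{gather}
\int_{-1}^1\frac{F^2\,dv}{(1-v^2)^m}\ge cn^{-2m}\sum_{i<n}x_i^2,\label{low}\\
\int_{-1}^1\frac{G^2+n^{-2}(1-v^2)G'^2}{(1-v^2)^m}\,dv\le Cn^{-2m}\sum_{i\ge n}x_i^2.\label{high}
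\end{gather}
We have $F=(1-v^2)^mq$ with $q\in\PP_{n-m}$, and the Gauss rule is exact for $q^2$. Since
$F(\xi_j)=-G(\xi_j)$,
\begin{equation}\label{quad}
\int_{-1}^1\frac{F^2\,dv}{(1-v^2)^m}=\sum_j\lambda_jq(\xi_j)^2
\le\frac Cn\sum_jG(\xi_j)^2\sin^{1-2m}\theta_j.
\end{equation}
By \eqref{gauss}, the $\theta_j$ with $1\le j\le n-m$ are the centers of disjoint intervals $\Theta_j$
of length $c/n$ on which $\sin\theta\sim\sin\theta_j$. For $H(\theta)=G(\cos\theta)$, the trace inequality
gives
\[
n^{-1}H(\theta_j)^2\le C\int_{\Theta_j}(H^2+n^{-2}H'^2)\,d\theta.
\]
So the right-hand side of \eqref{quad} is at most a constant times the left-hand side of \eqref{high}.
With \eqref{low}, we obtain $\|x\|\le C\dist(x,\PP_n)$. For $x=p-\widetilde Pp$ the distance is at most
$\|\widetilde Pp\|$. This proves \eqref{ref}, for real and hence for complex $p$.

{\it Step 2: transplantation.} Let $s=\widetilde Pp$ and $z=(u'/\overline\omega)\,(s\circ u)$. We claim
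that
\begin{equation}\label{super}
\dist(z,\X_n)\le Cn^{-1}\|s\|.
\end{equation}
Let $T$ be a cell of the mesh, and let $T'$ be its union with up to $m-1$ cells on each side. By
\eqref{gauss}, these cells have comparable lengths, and $h=|T'|\le C/n$. Fix $t_*\in T'$. On $T'$, the
function $s\circ u$ is a combination of
\[
\Bigl(\frac{u(t)-u(t_*)}h\Bigr)^i\quad(0\le i<m),\qquad
\Bigl(\frac{u(t)-u(t_j)}h\Bigr)_+^{m-1}\quad(t_j\text{ interior to }T'),
\]
with coefficients bounded by $Ch^{-1/2}\|s\circ u\|_{L_2(T')}$. Replace each difference $u(t)-u(t')$ by
$u'(t_*)(t-t')$, and replace $u'/\overline\omega$ by its value at $t_*$. Each displayed function and
the factor $u'/\overline\omega$ change by $O(h)$. Thus $z$ is within $Ch\|s\circ u\|_{L_2(T')}$ of an element of $\X_n$ in $L_2(T')$.
There is a projector $\Pi$ onto $\X_n$ with $\|\Pi f\|_{L_2(T)}\le C\|f\|_{L_2(T')}$ for all cells $T$;
see \cite{Sc}. Therefore $\|z-\Pi z\|_{L_2(T)}\le Ch\|s\circ u\|_{L_2(T')}$, and summation gives
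\eqref{super}.

Now let $v=\omega\,(p\circ u)$. Then $\langle v,z\rangle=\|s\|^2\ge c\|p\|\,\|s\|$ by \eqref{ref}. Hence
\[
\|P_nv\|\,\|z\|\ge|\langle v,P_nz\rangle|\ge(c-C/n)\|p\|\,\|s\|.
\]
Since $\|z\|\sim\|s\|$ and $\|v\|\sim\|p\|$, the lemma follows.
\end{proof}

Under \eqref{A}, weighted polynomials in $u$ can serve as the spaces $\V_j$.

\begin{lemma}\label{lemA}
Under \eqref{A}, we have $\sigma_j\sim j^\beta\rho^{-j}$, and the spaces
$\V_j=\{w\,(p\circ u):p\in\PP_j\}$ satisfy \eqref{JB}.
\end{lemma}

\begin{proof}
The map $\chi=\psi^{-1}$ extends conformally across the unit circle. Let
$\zeta=\chi+\sqrt{\chi^2-1}$, with $|\zeta|>1$. This function is conformal near the circle, has modulus
$\rho$ on it, and has smaller modulus inside. So there are $\eta>0$ and $0<a_1<a_2$ such that
$|\zeta(z)|/\rho$ lies between $|z|^{a_1}$ and $|z|^{a_2}$ on the annulus $|\log|z||\le\eta$. On this
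annulus, $|L_i\circ\chi|\sim|\zeta|^i$ by the Laplace--Heine formula \cite[Theorem 8.21.1]{Sz}. The
function
\[
q_i(v)=\int_{-1}^1\frac{L_i(t)}{v-t}\,dt=\frac1{L_i(v)}\int_{-1}^1\frac{L_i(t)^2}{v-t}\,dt
\]
therefore satisfies $|q_i\circ\chi|\le C|\zeta|^{-i}$ there.

Let $d_k$ be the Laurent coefficients of $\rho^{-i}L_i\circ\chi$, and let $D_k$ be the distance from $k$
to $[a_1i,a_2i]$. Parseval's identity gives $\sum_k|d_k|^2\le C$. Cauchy's estimates on the two boundary
circles give $|d_k|\le Ce^{-\eta D_k}$. The ratio $(1+|k|)/(1+i)$ and its reciprocal are at most
$C(1+D_k)$. Consequently,
\begin{equation}\label{laur}
\sum_k(1+|k|)^{\pm2\beta}|d_k|^2\le C(1+i)^{\pm2\beta}.
\end{equation}
The same bound holds for the Laurent coefficients of $\rho^i(q_i\circ\chi)\chi'$, by the same argument
with the interval $[-a_2i,-a_1i]$.

From \eqref{laur} we get $\|L_i\circ\chi\|_*\le C(1+i)^{-\beta}\rho^i$. For polynomials $F$, we also get
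\[
\Bigl|\int_{-1}^1(F\circ\psi)L_i\,dv\Bigr|
=\frac1{2\pi}\Bigl|\oint_{|z|=1}F\,(q_i\circ\chi)\,\chi'\,dz\Bigr|
\le C(1+i)^\beta\rho^{-i}\|F\|_*.
\]
The bound on the Legendre coefficient extends by density to all $F$ with $\|F\|_*<\infty$. Note that
$p\circ u=(p\circ\chi)\circ\phi$ and $F\circ\phi=(F\circ\psi)\circ u$. Summing the first bound over $i<j$
and the second over $i\ge j$ gives \eqref{JB} with $j^\beta\rho^{-j}$ in place of $\sigma_j$.

The first of these inequalities and $\|v\|^2\le\|Av\|\,\|v\|_\HH$ imply $\sigma_j\ge cj^\beta\rho^{-j}$.
The second implies $\sigma_{j+1}\le Cj^\beta\rho^{-j}$.
\end{proof}

Under \eqref{B} and \eqref{C}, we will use singular subspaces. The link to Lemma \ref{lob} is that spaces
of exponentials are close to spaces of polynomials.

\begin{lemma}\label{expo}
Let $s_1,\dots,s_n\in{\mathbb C}$ satisfy $|s_j|\le M$ and $\sum_js_j=0$, and let $n\ge30$. Then every
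$f\in\spn\{e^{s_jv}\}$ satisfies $\dist(f,\PP_n)\le C_Mn^{-1}\|f\|$. The norm may be that of $L_2(-1,1)$
with weight $1$ or with weight $(1-v^2)^{-1/2}$.
\end{lemma}

\begin{proof}
Expansion in Legendre or Chebyshev polynomials gives
$\dist(F,\PP_j)\le j^{-1}\|\sqrt{1-v^2}F'\|$. Hence $\dist(F,\PP_j)\le j^{-1}\dist(F',\PP_{j-1})$, and
\begin{equation}\label{jack}
\dist(F,\PP_n)\le\frac{(n-k)!}{n!}\|F^{(k)}\|\le(e/n)^k\|F^{(k)}\|,\qquad 1\le k\le n.
\end{equation}
Write $\prod_j(1-s_jz)=\sum_kc_kz^k$, so that $c_0=1$ and $c_1=0$. Since
$|1-z|^2\le\exp(-2\,{\rm Re}\,z+|z|^2)$, the product has modulus at most $e^{M^2/2}$ for $|z|=n^{-1/2}$.
Thus $|c_k|\le e^{M^2/2}n^{k/2}$.

Let $f_k$ be a $k$-fold integral of $f$. The $n$th derivative of $\sum_kc_kf_k$ is
$\prod_j(d/dv-s_j)f=0$, so this sum lies in $\PP_n$. By \eqref{jack},
\[
\dist(f,\PP_n)\le\sum_{k=2}^n|c_k|\dist(f_k,\PP_n)
\le e^{M^2/2}\sum_{k\ge2}\Bigl(\frac e{\sqrt n}\Bigr)^k\|f\|\le\frac{C_M}n\|f\|.\qedhere
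\]
\end{proof}

Let $\mu$ be a finite positive measure with bounded support in ${\mathbb C}$, and define
$K:\X\to L_2(\mu)$ by
\[
(Kx)(s)=\int_\Omega e^{su(t)}w(t)x(t)\,dt.
\]
Fix a basis $z_1,\dots,z_n$ of $\X_n$, and put $D({\bf s})=\det[(Kz_i)(s_j)]$ for
${\bf s}=(s_1,\dots,s_n)$.

\begin{proposition}\label{avg}
There are $C$ and $n_0$ such that the following holds for $n\ge n_0$. First, $D({\bf s})\ne0$ for
distinct $s_j\in{\rm supp}\,\mu$. Second, let $g_1,\dots,g_n\in L_2(\mu)$ be such that
\[
\Delta({\bf s})=D({\bf s})\,\overline{\det[g_i(s_j)]}
\]
is nonnegative $\mu^n$-almost everywhere and has positive integral. Then \eqref{S} holds for the
$n$-dimensional space $\V=\spn\{K^*g_i\}$.
\end{proposition}

\begin{proof}
Let the $s_j$ be distinct, with mean $s_*$. Put $\V_{\bf s}=\spn\{we^{\overline{s_j}u}\}$ and
$\omega=we^{\overline{s_*}u}$. By Lemma \ref{expo}, each $v\in\V_{\bf s}$ is within $Cn^{-1}\|v\|$ of some
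$\omega\,(p\circ u)$ with $p\in\PP_n$. Lemma \ref{lob} then gives \eqref{S} for $\V_{\bf s}$ and large $n$,
uniformly in ${\bf s}$. So the collocation equations
\[
(KS_{\bf s}x)(s_j)=(Kx)(s_j),\qquad 1\le j\le n,
\]
define a unique $S_{\bf s}x\in\X_n$, and $\|S_{\bf s}\|\le C$. In particular, $D({\bf s})\ne0$.

By the Cauchy--Binet formula for integrals,
$n!\det[\langle Kz_i,g_j\rangle]=\int\Delta\,d\mu^n>0$. So the equations $\langle K(x-Sx),g_j\rangle=0$
define the projector $S$ onto $\X_n$ along $\V^\perp$. Solve them by Cramer's rule and apply the
Cauchy--Binet formula to the numerators as well. All integrands vanish when two $s_j$ coincide, and we
obtain
\[
Sx=\frac{\int S_{\bf s}x\;\Delta({\bf s})\,d\mu^n({\bf s})}{\int\Delta({\bf s})\,d\mu^n({\bf s})}.
\]
Hence $\|S\|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under \eqref{A}, combine Proposition \ref{abs} with Lemmas \ref{lob} and \ref{lemA}.

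Under \eqref{B} or \eqref{C}, the right-hand side of the condition is $\langle Bx,x\rangle$ for a compact,
positive and injective operator $B$. Let $v_1,v_2,\ldots$ be its eigenfunctions, ordered by decreasing
eigenvalues. The $j$th eigenvalue is comparable to $\sigma_j^2$, and $\|f\|_\HH\sim\|B^{-1/2}f\|$. So
$\V_j=\spn\{v_1,\dots,v_j\}$ satisfies \eqref{JB}. It remains to prove \eqref{S} for $\V_n$.

We use the oscillation argument of Gantmacher and Krein; see \cite{Pi}. The determinant
$\det[e^{s_is'_j}]$ is positive when both sequences are real and increasing.

Under \eqref{C}, let $\mu$ be Lebesgue measure on $J$. Then $B=K^*K$. Put $g_i=Kv_i$. The $n$th exterior
power of $KK^*$ has a positive kernel on the simplex $s_1<\dots<s_n$, and $\det[g_i(s_j)]$ is an
eigenfunction for its largest eigenvalue. By Jentzsch's theorem, this determinant has one sign on the
simplex.

Under \eqref{B}, the kernel of $B$ is $w(t)w(t')e^{bu(t)u(t')}$. The same argument shows that
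$\det[v_i(t_j')]$ has one sign for $t_1'<\dots<t_n'$. Let $\mu$ be Lebesgue measure on $[-b,b]$, and define
$g_i(bu(t))=w(t)v_i(t)/(bu'(t))$. Then $K^*g_i=Bv_i$, and $\det[g_i(s_j)]$ again has one sign on the
simplex.

In both cases $\V_n=\spn\{K^*g_i\}$. For a real basis and $n\ge n_0$, the function $D$ is real, continuous
and nonzero on the simplex, so it has one sign there. Since $\Delta$ is symmetric, Proposition \ref{avg}
applies after changing the sign of $g_1$ if necessary.
\end{proof}

Proposition \ref{avg} also covers band-limited kernels, with no lower bound on $|\widehat\kappa|$.

\begin{corollary}
Let $\Omega=(-1,1)$ and $Ax=\kappa*x\in L_2({\mathbb R})$, where $\kappa\in L_2({\mathbb R})$ is real and
nonzero and $\widehat\kappa$ has compact support. Then $\sup_n\|R_n\|<\infty$ for the knots \eqref{mesh}
with $u(t)=t$.
\end{corollary}

\begin{proof}
Take $w=1$, let $\mu$ be the image of $|\widehat\kappa(\xi)|^2d\xi$ under $s=-{\rm i}\xi$, and put
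$g_i=Kz_i$. Then $\Delta=|D|^2$ and $S=R_n$.
\end{proof}

\section{Divergence on other meshes}\label{sec4}
The proof of Theorem \ref{conv} constructs a function in $\HH$ that is almost orthogonal to $\X_n$, but is
much larger than any function of the same $\HH$-norm that is exactly orthogonal. Two lemmas are needed.

\begin{lemma}\label{lemBC}
Assume \eqref{B} or \eqref{C}.
\begin{enumerate}
\item[(a)] If $f\in\HH$ has $n$ distinct zeros, then $\|f\|\le C^nn^{-\gamma n}\|f\|_\HH$.
\item[(b)] There are smooth functions $b_n\ge c$ on $[-1,1]$, bounded in every $C^k$ uniformly in $n$, such
that $\|b_np\|_*\le C^nn^{\gamma d}\|p\|_{L_2(-1,1)}$ for all polynomials $p$ of degree at most $d\le n$.
\item[(c)] $\log(1/\sigma_n)=\gamma n\log n+O(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|F(z)|\le C\exp(C|z|^{1/\gamma})\|F\|_*$ on ${\mathbb C}$. Cauchy's estimate on circles of radius
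$n^\gamma$ gives $|F^{(n)}|/n!\le C^nn^{-\gamma n}\|F\|_*$ on $[-1,1]$. The error formula for polynomial
interpolation now gives (a).

The coefficients of $p$ are at most $C^n\|p\|$. Under \eqref{B}, this gives (b) with $b_n=1$. Under
\eqref{C}, let $M_n$ be the B-spline of order $n+1$ with equidistant knots, support $\overline J$ and
integral one. Then $|M_n^{(i)}|\le(Cn)^{i+1}$ for $i\le n$. Put $b_n(z)=\int_Je^{sz}M_n(s)\,ds$. Integration
by parts gives $b_n(z)p(z)=\int_Je^{sz}\,p(-d/ds)M_n(s)\,ds$, and (b) follows.

By the minimax principle, (a) implies $\sigma_{n+1}\le C^nn^{-\gamma n}$, and (b) implies
$\sigma_n\ge C^{-n}n^{-\gamma n}$.
\end{proof}

Let $N_1,\dots,N_n$ be the B-spline basis of $\X_n$, normalized in $L_2$, and let $\Omega_j$ be the interior
of the support of $N_j$. We use two standard facts, valid for arbitrary knots \cite{Sc}. The basis is
$L_2$-stable, with constants that depend only on $m$. It is also totally positive, so any $k+1$ of the $N_j$
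span a weak Chebyshev space. Such a space contains a nonzero function that is alternately nonnegative and
nonpositive on the intervals cut out by $k$ prescribed points.

\begin{lemma}\label{zeros}
Let $f\in C(\overline\Omega)$ have finitely many zeros and be orthogonal to $N_j$ for all $j$ in a set
$\Lambda$. Then $f$ has distinct zeros $\tau_j\in\Omega_j$, $j\in\Lambda$.
\end{lemma}

\begin{proof}
Otherwise, by Hall's marriage theorem, there is a set $\Lambda'\subset\Lambda$ such that
$\bigcup_{j\in\Lambda'}\Omega_j$ contains fewer than $|\Lambda'|$ zeros. Passing to a component, we may
assume that the union is an interval. Then a nonzero combination $z$ of the $N_j$, $j\in\Lambda'$,
satisfies $fz\ge0$. This contradicts $\langle f,z\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
{\it Step 1: a basic inequality.} Let
\[
e_n=\sup\{\|f\|:f\in\HH,\ \|f\|_\HH\le1,\ f\perp\X_n\}.
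\]
Then $\|A(I-R_n)\|=\|A^*(I-Q_n)\|\le e_n$. Splitting $x$ into $x-R_nx$ and $R_nx$ gives
\begin{equation}\label{basic}
|\langle x,f\rangle|\le e_n\|f\|_\HH\|x\|+\|R_nx\|\,\|P_nf\|,\qquad x\in\X,\ f\in\HH.
\end{equation}

{\it Step 2: potentials.} On $I\times I$, let
\[
G(z,z')=\log\frac{1-zz'}{|z-z'|}\ \text{ under \eqref{A}},\qquad
G(z,z')=\log\frac3{|z-z'|}\ \text{ under \eqref{B} or \eqref{C}}.
\]
Then $G\ge G_0>0$. Write $U^\mu(z)=\int G(z,z')\,d\mu(z')$. Let $\mu_*$ be the image of the arcsine measure
under $\phi\circ u^{-1}$. Its potential has a constant value $W$ on $I$. Under \eqref{A} this follows from
the conformal invariance of Green's function, because the logarithmic potential of the arcsine measure is
constant both on $[-1,1]$ and on the boundary of the ellipse. Thus $\mu_*$ is the equilibrium measure, and
every other probability measure $\mu$ on $I$ has $\int U^\mu d\mu>W$; see \cite{ST}. We also use the
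principle of descent: if $\mu_n\to\mu$ weakly and $E\subset I$ is compact, then
$\liminf_n\min_EU^{\mu_n}\ge\min_EU^\mu$.

Pass to a subsequence along which the normalized counting measures of the $\phi(t_{j,n})$ converge to some
$\mu\ne\mu_*$. Any choice of one point from each $\phi(\Omega_j)$ has the same limit, since the counting
functions differ by $O(m)$. Put $a=\min_IU^\mu$. Then
\[
a\le\int U^\mu d\mu_*=W<\int U^\mu d\mu.
\]
By lower semicontinuity there is a closed interval $E\subset I$ with $\mu(E)>0$ and $\min_EU^\mu>a$. We
choose it so that its boundary relative to $I$ carries no mass. Fix an integer $L\ge2$ with
$(1-1/L)\min_EU^\mu\ge a$. Put $\mu'=\mu-L^{-1}\mu|_E$ and $4\eta=G_0\mu(E)/L$. Then
\begin{equation}\label{pot}
\min_EU^{\mu'}\ge a,\qquad \min_IU^{\mu'}\le a-4\eta.
\end{equation}

{\it Step 3: the test function.} Discard every $L$th of the B-splines that are supported in
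$\phi^{-1}(E)$. Let $\Lambda$ be the set of all remaining indices and $d=|\Lambda|$. Then $n-d\ge cn$ for
large $n$. Choose $z_j'\in\phi(\Omega_j)$, and put
\[
\omega_n(z)=\prod_{j\in\Lambda}(1-zz_j')^{-1}\ \text{ under \eqref{A}},\qquad
\omega_n=3^{-d}b_n\ \text{ under \eqref{B} or \eqref{C}}.
\]
There is a nonzero polynomial $p$ of degree at most $d$ such that, with $F_n=\omega_np$, the function
$f_n=w\,(F_n\circ\phi)$ is orthogonal to all $N_j$, $j\in\Lambda$. By Lemma \ref{zeros}, we may scale $p$ so
that $p(z)=\prod_{j\in\Lambda}(z-z_j)$ with $z_j\in\phi(\Omega_j)$. Let $\mu_n'$ place mass $1/n$ at each
$z_j$. Then $\mu_n'\to\mu'$, and the same is true for the points $z_j'$. Hence
\begin{equation}\label{size}
|F_n|=\exp\bigl(-nU^{\mu_n'}+o(n)\bigr)\quad\text{uniformly on } I.
\end{equation}
Stability of the B-spline basis gives
$\|P_nf_n\|^2\le C\sum_{j\notin\Lambda}\langle f_n,N_j\rangle^2\le C\max_E|F_n|^2$. By descent and
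\eqref{pot},
\begin{equation}\label{small1}
\|P_nf_n\|\le e^{-na+o(n)}.
\end{equation}

We claim that also
\begin{equation}\label{small2}
e_n\|f_n\|_\HH\le e^{-na+o(n)}.
\end{equation}
Under \eqref{B} or \eqref{C}, Lemmas \ref{lemBC} and \ref{zeros} bound the left-hand side by
$C^nn^{-\gamma(n-d)}$, which suffices.

Under \eqref{A}, a Blaschke product with at most $n$ zeros, all in $I$, has modulus between $c$ and $C$ on
the circles $|z|=1\pm1/n$ for large $n$. The function $F_n$ is such a product times
$\prod_{j\in\Lambda}(1-zz_j)/(1-zz_j')$. So $|F_n|\le e^{o(n)}$ on $|z|=1+1/n$, and Cauchy's estimates give
$\|F_n\|_*\le e^{o(n)}$. Next, let $f=w\,(F\circ\phi)\ne0$ be admissible in the definition of $e_n$. Then
$|F|\le n^C$ on $|z|=1-1/n$. Let ${\mathcal B}$ be the Blaschke product of the $n$ zeros of $F$ supplied by
Lemma \ref{zeros}. The maximum principle gives $|F|\le Cn^C|{\mathcal B}|$ on $I$. Apply this to a nearly
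extremal $f$ for each $n$. Descent yields $e_n\le e^{-na+o(n)}$, and \eqref{small2} follows.

{\it Step 4: a smooth solution.} Let $U^{\mu'}$ attain its minimum at $z_0$. The means of $G(\cdot,z')$ over
short intervals with endpoint $z_0$ are at most $G(z_0,z')+C$. By dominated convergence and \eqref{pot},
there is an interval $I'\subset I$ on which $U^{\mu'}$ has mean less than $a-3\eta$. The same holds for
$U^{\mu_n'}$ when $n$ is large, because $\int_{I'}G(z,z')\,dz$ is continuous in $z'$.

Since $U^{\mu_n'}\ge0$, the set where $U^{\mu_n'}\le a-2\eta$ has measure at least $c$. It is a superlevel
set of the modulus of a rational function of degree at most $n$, so it consists of $O(n)$ intervals. One of
them has length at least $c/n$, and $F_n$ has no zero on it. Let $\varphi_n$ be a nonnegative smooth bump
supported in the preimage of this interval under $\phi$, with $\int\varphi_n\ge c/n$ and
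$\|\varphi_n\|_{C^k}\le C_kn^k$ for every $k$. By \eqref{size},
\[
|\langle\varphi_n,f_n\rangle|\ge e^{-n(a-2\eta)-o(n)}.
\]
Now \eqref{basic}, \eqref{small1} and \eqref{small2} give $\|R_n\varphi_n\|\ge e^{2\eta n-o(n)}$. So the
operators $e^{-\eta n}R_n:C^\infty(\overline\Omega)\to\X$ are not equicontinuous. By the Banach--Steinhaus
theorem, $e^{-\eta n}\|R_n\xh\|$ is unbounded for some $\xh\in C^\infty(\overline\Omega)$.
\end{proof}

\section{The Arnoldi--Tikhonov method}\label{sec5}
Choose any orthonormal bases of $\X_n$ and $\Y_n$. Let the columns of $V_\ell$ be the first $\ell$ Arnoldi
vectors for the matrix $A_n$ and the initial vector $y_n^\delta$. Following \cite{RR}, put
$A_n^{(\ell)}=A_nV_\ell V_\ell^*$, let $h_\ell\ge\|A_n-A_n^{(\ell)}\|$, and define
\[
x_{\alpha,n,\ell}^\delta=\arg\min_{x\in\X_n}
\bigl\{\|A_n^{(\ell)}x-y_n^\delta\|^2+\alpha\|x\|^2\bigr\}.
\]
The rates are expressed in terms of
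\[
N(\delta)=\log(1/\delta)\ \text{ under \eqref{A}},\qquad
N(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)}\ \text{ under \eqref{B} or \eqref{C}}.
\]

\begin{theorem}\label{rates}
Under the assumptions of Theorem \ref{main}, let $k$ be an integer with $1\le k\le m$. There is an
$\alpha_0>0$ such that the following holds for $\|\xh\|_{H^k}\le1$ and $0<\delta\le\alpha_0$.
\begin{enumerate}
\item[(a)] If $n$ is the largest index with $\sigma_n\ge\sqrt\delta$, then $n\sim N(\delta)$ and
$\|\xh-x_n^\delta\|\le CN(\delta)^{-k}$.
\item[(b)] For all $n\ge m$ and all $\ell$ and $\alpha$ with $\delta+h_\ell\le\alpha\le\alpha_0$,
\[
\|\xh-x_{\alpha,n,\ell}^\delta\|\le C\bigl(n^{-k}+N(\alpha)^{-k}\bigr).
\]
\item[(c)] Every reconstruction map $\Y\to\X$ has error at least $cN(\delta)^{-k}$ for some such $\xh$ and
some data with $\|A\xh-y^\delta\|\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
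We have $\dist(\xh,\X_n)\le Cn^{-k}$. So (a) follows from \eqref{sv} and \eqref{err}.

For (b), put $T=A_n^{(\ell)}$ and $x_n=R_n\xh$. Then $A_nx_n=Q_ny$ and $\|x_n\|\le C$, so
$\|y_n^\delta-Tx_n\|\le C\alpha$. Moreover,
\[
x_{\alpha,n,\ell}^\delta-x_n=(T^*T+\alpha)^{-1}T^*(y_n^\delta-Tx_n)-\alpha(T^*T+\alpha)^{-1}x_n.
\]
For $g\in\Y_n$, insert $x_n=T^*g+(A_n-T)^*g+P_n(x_n-A^*g)$ into the last term. Since
$\|(T^*T+\alpha)^{-1}T^*\|\le1/(2\sqrt\alpha)$, we obtain
\begin{equation}\label{tik}
\|\xh-x_{\alpha,n,\ell}^\delta\|\le2\|\xh-x_n\|+\|P_n(\xh-A^*g)\|+C\sqrt\alpha\,(1+\|g\|).
\end{equation}
The first term is $O(n^{-k})$ by Theorem \ref{main}. Because $P_nA^*Q_n=P_nA^*$, the bound \eqref{tik}
holds for every $g\in\Y$.

Let $j\ge k$. Take $b_j$ from Lemma \ref{lemBC}, or $b_j=1$ under \eqref{A}. Let $p$ be the orthogonal
projection of $b_j^{-1}\cdot((\xh/w)\circ u^{-1})$ onto $\PP_j$, and put $f=w\,((b_jp)\circ u)$. By
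\eqref{jack}, $\|\xh-f\|\le Cj^{-k}$. By Lemmas \ref{lemA} and \ref{lemBC}, $f=A^*g$ with $\|g\|\le C^j$
under \eqref{A}, and with $\|g\|\le C^jj^{\gamma j}$ otherwise. For $j=\lfloor c_0N(\alpha)\rfloor$ and a
small $c_0>0$, we have $\|g\|\le\alpha^{-1/4}$. Now \eqref{tik} gives (b).

For (c), let $j$ be the first index with $\sigma_j\le\delta$. Then $j\le CN(\delta)$. The span of the first
$j$ functions of the cosine basis of $L_2(\Omega)$ contains an $x$ with $\|x\|_{H^k}=1$ and
$\|Ax\|\le\sigma_j\|x\|\le\delta$. It satisfies $\|x\|\ge cj^{-k}$. Both $x$ and $-x$ are consistent with
$y^\delta=0$.
\end{proof}

\begin{remark}
If $h_\ell\le\delta^\theta$ for a fixed $\theta>0$, then $\alpha=\delta+h_\ell$ gives the optimal rate for
every $n\ge cN(\delta)$. The order of this dimension cannot be reduced, since the Kolmogorov $n$-width of the
unit ball of $H^k$ is of order $n^{-k}$. If the Arnoldi process is continued with a new orthogonal vector
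after any breakdown, then $A_n^{(n)}=A_n$. So the condition on $h_\ell$ can always be met for some
$\ell\le n$. We make no claim that $\ell$ is much smaller than $n$.
\end{remark}

\section{The integral equation of Baart}\label{sec6}
Example 5.3 of \cite{RR} concerns the operator
\[
A:L_2(0,\pi)\to L_2(0,\pi/2),\qquad (Ax)(s)=\int_0^\pi e^{s\cos t}x(t)\,dt.
\]
It is discretized there by a Galerkin method: both $\X_n$ and $\Y_n$ are spanned by $n$ box functions on
uniform partitions. We use \eqref{disc} with these spaces and with exactly evaluated integrals. The map
$u(t)=\cos t$ has a vanishing derivative at the endpoints, so Theorems \ref{main} and \ref{conv} do not
apply. However, it sends the uniform mesh to points with the arcsine distribution, and this discretization
turns out to be stable.

\begin{theorem}\label{baart}
For Baart's operator there is an $n_0$ such that, for all $n\ge n_0$, the Galerkin matrix $A_n$ is
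nonsingular and
\begin{equation}\label{berr}
\|\xh-x_n^\delta\|\le C\dist(\xh,\X_n)+(Cn)^n\delta,\qquad\xh\in\X.
\end{equation}
Parts (b) and (c) of Theorem \ref{rates} hold with $k=1$, $n\ge n_0$ and
$N(\delta)=\log(1/\delta)/\log\log(1/\delta)$.
\end{theorem}

\begin{proof}
For $0\le i<n$, the cell means of $\cos it$ are its midpoint values times a factor that depends only on
$i/n$ and lies in $[2/\pi,1]$. The midpoint rule is exact for products of two such cosines. Hence
$\|P_nv\|\ge(2/\pi)\|v\|$ for $v\in\PP_n\circ\cos$. Also,
$\|P_n(\omega v)-\omega P_nv\|\le Cn^{-1}\|\omega'\|_\infty\|v\|$. So the conclusion of Lemma \ref{lob} holds
with $u=\cos$.

For $j\le n$, put $\tau=\lfloor n/j\rfloor\pi/(2n)$. Then $\pi/(4j)\le\tau\le\pi/(2j)$. Let
${\mathcal Z}_j\subset\Y_n$ be spanned by the indicator functions of $[i\tau,(i+1)\tau]$, $0\le i<j$. If
$g\in{\mathcal Z}_j$ has the values $g_i$ on these intervals, then
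\begin{equation}\label{adj}
A^*g=\tau\,\frac{e^{\tau u}-1}{\tau u}\sum_{i<j}g_i\,(e^{\tau u})^i.
\end{equation}
Apply Lemma \ref{expo} with the Chebyshev weight. For large $j$, it shows that the gap between the
$j$-dimensional spaces $A^*{\mathcal Z}_j$ and $\omega\cdot(\PP_j\circ\cos)$ is at most $C/j$, where
\[
\omega=e^{(j-1)\tau u/2}\,\frac{e^{\tau u}-1}{\tau u}.
\]
This weight satisfies the hypotheses of Lemma \ref{lob} with a fixed $M$. The sum in \eqref{adj} is a
polynomial of degree less than $j$ in the variable $e^{\tau u}$, which ranges over an interval of length at
least $2\tau$ in $[0,e^{\pi/2}]$. Expansion in the Legendre polynomials of that interval gives
\begin{equation}\label{bern}
\|g\|\le(Cj)^j\|A^*g\|,\qquad g\in{\mathcal Z}_j.
\end{equation}

Take $j=n$, so that ${\mathcal Z}_n=\Y_n$. The gap estimate gives \eqref{S} for $\V=A^*\Y_n$ and large $n$.
Thus $A_n$ is nonsingular, and $R_n$, which is the projector onto $\X_n$ along $\V^\perp$, is uniformly
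bounded. By \eqref{S} and \eqref{bern}, $\|A_n^{-1}\|\le(Cn)^n$. This proves \eqref{berr}.

The derivation of \eqref{tik} for $g\in\Y_n$ remains valid. Choose $g\in{\mathcal Z}_j$ so that $A^*g$ is
the orthogonal projection of $\xh$ onto $A^*{\mathcal Z}_j$. The cosine expansion of $\xh/\omega$ and the gap
estimate give $\|\xh-A^*g\|\le C/j$, and \eqref{bern} gives $\|g\|\le(Cj)^j$. The choice
$j=\min\{n,\lfloor c_0N(\alpha)\rfloor\}$ proves (b). Truncation of the exponential series gives
$\sigma_{j+1}\le C^j/j!$, which is all that the proof of (c) needs.
\end{proof}

\section{Conclusion and extensions}\label{sec7}
For operators that satisfy \eqref{A}, \eqref{B} or \eqref{C}, Natterer's conclusions remain valid although
the order of smoothing is infinite, provided that the quasi-uniform mesh is replaced by \eqref{mesh}. The
number of unknowns needed for the optimal rate is then at most logarithmic in the noise level.

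Stability carries over to tensor products of such operators on tensor product meshes, because $R_n$ is then
the tensor product of the one-dimensional projectors. This includes Gaussian blur of a function supported in
a box, in any dimension.

Other problems in several variables are not covered. Neither are kernels whose Fourier transform decays like
$e^{-|\xi|^\theta}$ with $\theta<1$, which occur in sideways heat conduction. The distribution in Theorem
\ref{conv} is shown to be necessary for convergence, but we do not claim that every mesh with this
distribution is stable. All results assume exact arithmetic.

\end{document}
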